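\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb R}
\newcommand{\Sm}{\mathbb S}
\allowdisplaybreaks[1]
\title{Hinge Corrections and Semidefinite Block Size for Factor Agreement in Low-Rank PSD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When entries of a positive semidefinite (PSD) target are missing, a two-factor model with a quadratic agreement penalty can have critical points with unequal factors. Hu showed that a smooth change of the loss outside the PSD cone cannot remove the pairs with opposite factors, and that a hinge on the trace can. We determine how complex a hinge must be to remove all unequal pairs. We measure a hinge by its order, the size of the largest linear matrix inequality needed to represent it, with no limit on the number of inequalities or auxiliary variables. At factor width $r$ the answer is $r$. One hinge of order $r$ makes every positive penalty exact for all weights and targets, and it bounds disagreement linearly by the stationarity residual. On an explicit $2r\times2r$ instance, no hinge of smaller order lowers the penalty needed for such a bound, even if the hinge is designed for that instance. For every connected incomplete mask on at least $r+2$ objects that observes the diagonal and satisfies a standard rigidity condition, each hinge of smaller order leaves an unequal critical pair at some positive definite target, whatever its coefficient. Thus polyhedral hinges suffice in general only at width one, and second-order cone hinges only at widths one and two. The lower bounds rest on a geometric theorem: an outer approximation of the PSD cone built from $s\times s$ blocks contains almost every PSD matrix of rank $s$ in its interior.
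\end{abstract}

\section{Introduction}
\label{sec:introduction}
A positive semidefinite (PSD) matrix of low rank is usually fitted through a factor, in the form $XX^\top$. Giving the second copy of the factor its own variable makes the problem convex in each block. For a target $A$ and entrywise weights $W$, this leads to
\begin{equation}
\label{eq:split}
\tfrac12\|XY^\top-A\|_W^2+\tfrac\gamma2\|X-Y\|_F^2,
\quad X,Y\in\R^{n\times r}.
\end{equation}
The penalty $\gamma$ is exact if every critical pair has $X=Y$.

Hu~\cite{hu} proved that a binary mask makes every positive penalty exact for every PSD target only when it consists of disjoint fully observed blocks. The obstruction is a critical pair $(P,-P)$, which exists whenever $2\gamma<-\lambda_{\min}(W\odot A)$. The original problem evaluates the loss only on PSD matrices, so the loss may be altered elsewhere. A smooth alteration cannot remove the opposite pairs~\cite[Proposition~8]{hu}. Adding the hinge $\theta[-\tr XY^\top]_+$ removes them~\cite[Corollary~9]{hu}, but the other unequal critical pairs were left open. Two questions follow. Can a convex correction remove every unequal pair at every positive penalty? If so, how simple can it be?

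There are many candidates beyond the trace. One can penalize negative diagonal entries, asymmetry, violations of the Cauchy--Schwarz inequality, the excess of the Frobenius norm over the trace, or negative eigenvalues of small submatrices. Each is described by linear matrix inequalities of small size. We call the least possible size the \emph{order} of the hinge.

Theorem~\ref{thm:upper} answers the first question with a hinge of order $r$ that has $r(n-r)+1$ matrix blocks. Our main results show that this order cannot be reduced. Theorem~\ref{thm:instance} gives one instance of size $2r$ on which all hinges of smaller order fail to certify agreement, for every penalty below the opposite-factor threshold. The hinge may depend on the instance and may be combined with a smooth alteration of the loss. Theorem~\ref{thm:mask} shows that the failure is not confined to special masks. It applies to every globally rigid observation graph, with the target chosen after the hinge. For these graphs the least sufficient order jumps to $r$ as soon as one pair is unobserved (Corollary~\ref{cor:dichotomy}).

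Both lower bounds use pairs that agree in $r-1$ columns and are opposite in the last. Theorem~\ref{thm:hidden} shows that $r-1$ generic columns conceal a short opposite column from any hinge of order below $r$.

\section{Related Work}
\label{sec:related}

\paragraph{Exact penalties and loss extensions.}
Zhu et al.~\cite{zhu} and Li et al.~\cite{li} prove that a sufficiently large quadratic penalty is exact for symmetric nonnegative factorization. Yang et al.~\cite{yang} cover general regularizers and measurement maps. These results keep the loss fixed. The closest work is~\cite[Section~6]{hu}, which introduces the trace hinge and the question studied here. We reuse two of its devices: pairing the residual difference with $X-Y$, and minimizing over a subspace fixed by a symmetry of the objective. Our instance at $r=1$ is its two-vertex witness.

\paragraph{Representations by small semidefinite blocks.}
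Fawzi~\cite{fawzi} proved that the $3\times3$ PSD cone has no second-order cone representation. Averkov~\cite{averkov} introduced the order under the name semidefinite extension degree and proved that the $n\times n$ cone has order $n$. Saunderson~\cite{saunderson} extended this obstruction to cones without long chains of faces. These theorems imply that an outer approximation of order below $r$ contains \emph{some} indefinite matrix of rank at most $r$. For a prescribed mask or instance we need such a matrix at a location fixed by stationarity. Theorem~\ref{thm:hidden} supplies one next to almost every face of rank $r-1$, and also within a symplectic subfamily of faces. Like the earlier proofs, ours follows the ranges of the blocks along a chain. It replaces their Ramsey-type step by a Lie bracket argument. Restricting semialgebraic data to a smooth locus is a step also used by Scheiderer~\cite{scheiderer}. Song and Parrilo~\cite{song} bound the number of small blocks needed to approximate the PSD cone, whereas our bounds hold for any finite number.

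\paragraph{Stresses and matrix completion.}
Singer and Cucuringu~\cite{singer} relate uniqueness of Gram completion to rigidity. The stress criterion for generic global rigidity is due to Connelly~\cite{connelly} and to Gortler, Healy and Thurston~\cite{ght}. Lemma~\ref{lem:stress} adapts the sequential construction of orthogonal representations by Lov\'asz, Saks and Schrijver~\cite{lss}, which Connelly, Gortler and Theran~\cite{cgt} applied to stresses of generic frameworks.

\section{Model and a Hinge of Order \texorpdfstring{$r$}{r}}
\label{sec:model}
Write $\Sm^n$ for the symmetric matrices and $\Sm^n_+$ for the PSD cone. The norms $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_1$ of a matrix are spectral, nuclear and entrywise. We use $\oplus$ for block diagonal sums and $(a;b)$ for vertical stacking, and put $\sym Z=(Z+Z^\top)/2$. Let $A,W\in\Sm^n$ with $W$ entrywise nonnegative and largest entry $w_{\max}$. Set
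\[
 f(Z)=\tfrac12\|Z-A\|_W^2,\qquad \|Z\|_W^2=\textstyle\sum_{ij}w_{ij}Z_{ij}^2 .
\]

A \emph{hinge} is a convex, positively homogeneous function $\psi:\R^{n\times n}\to[0,\infty)$ that vanishes on $\Sm^n_+$ and satisfies $\psi(Z^\top)=\psi(Z)$. A convex set has \emph{order at most} $k\ge1$ if it can be written as
\begin{equation}
\label{eq:lift}
 \{z:\ \exists y,\ \mathcal B_i(z,y)\succeq0\ \text{for } i=1,\dots,N\},
\end{equation}
where the $\mathcal B_i$ are affine maps into symmetric matrices of size at most $k$. The order of a hinge is the order of its epigraph. Order one means polyhedral, and order at most two means second-order cone representable~\cite{fawzi,averkov}. The \emph{zero cone}
\[
 K_\psi=\{Z\in\Sm^n:\psi(Z)=0\}
\]
is a convex cone containing $\Sm^n_+$. Its order is at most that of $\psi$, and so is the order of each of its linear preimages.

For $\gamma>0$ the corrected objective is
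\[
 F(X,Y)=f(XY^\top)+\psi(XY^\top)+\tfrac\gamma2\|X-Y\|_F^2 .
\]
Put $Z=XY^\top$ and $D=X-Y$. A selection $G\in\nabla f(Z)+\partial\psi(Z)$ defines the residuals
\[
 e_X=GY+\gamma D,\qquad e_Y=G^\top X-\gamma D,
\]
with $\|e\|^2=\|e_X\|_F^2+\|e_Y\|_F^2$. A pair is \emph{critical} if some selection gives $e=0$. We also consider factors confined to a common Frobenius ball about the origin. A pair is \emph{critical in the ball} if $e_X=-\alpha X$ and $e_Y=-\alpha'Y$, where each multiplier is nonnegative and vanishes when its factor is interior.

\begin{theorem}[Order $r$ suffices]
\label{thm:upper}
For $1\le r\le n$ there is a hinge $\psi_r$, described by linear inequalities and $r(n-r)+1$ blocks of size $r$, with the following property. For any $W,A$ and $\gamma>0$, take $\psi=\theta\psi_r$ with $\theta\ge\sqrt{w_{\max}}\|A\|_W$. Then every pair with $F(X,Y)\le F(0,0)$ and every selection satisfy
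\begin{equation}
\label{eq:certificate}
 \|X-Y\|_F\le\frac{1+\sqrt{\theta/\gamma}}{\sqrt2\,\gamma}\,\|e\| .
\end{equation}
Every critical pair, unrestricted or in a ball, has $X=Y$. The common factor is critical for $f(XX^\top)$ on the same domain.
\end{theorem}

The proof compares the hinge with the sublinear function $\nu(Z)=\|Z\|_*-\tr Z$. The first lemma uses Wronskian rank condensers, as in~\cite{gk,fg}. The second is a real form of the fidelity formula of Fuchs and Caves~\cite{fc}.

\begin{lemma}[Domination on low-rank products]
\label{lem:dominate}
There is a hinge $\psi_r$ of the stated size such that $\psi_r(Z)\ge\nu(Z)$ whenever $Z$ has rank at most $r$.
\end{lemma}
\begin{proof}
For $t=0,1,\dots,r(n-r)$, let the columns of $L_t\in\R^{n\times r}$ be the derivatives of orders $0,\dots,r-1$ of $(1,t,\dots,t^{n-1})^\top$, and rescale so that $\|L_t\|_2=1$. Let $Q\in\R^{n\times r}$ have orthonormal columns. Up to a positive factor, $\det Q^\top L_t$ is the Wronskian at $t$ of $r$ independent polynomials of degree below $n$. This Wronskian is a nonzero polynomial of degree at most $r(n-r)$, so some $Q^\top L_t$ is invertible. By compactness,
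\[
 \sigma=\min_Q\max_t\,s_{\min}(Q^\top L_t)\in(0,1].
\]
Define $\psi_r=4r\sigma^{-2}(\kappa+m)$, where
\begin{align*}
 \kappa(Z)&=\|Z-Z^\top\|_1,\\
 m(Z)&=\max_t\,[-\lambda_{\min}(L_t^\top(\sym Z)L_t)]_+ .
\end{align*}
This is a hinge with one block of size $r$ for each $t$.

Given $Z$ of rank at most $r$, choose $Q$ so that $\Pi=QQ^\top$ satisfies $\Pi Z=Z$. Put $Z_0=\Pi(\sym Z)\Pi=QHQ^\top$. Since $Z^\top(I-\Pi)=0$,
\[
 Z-Z_0=\Pi(Z-Z^\top)(I-\Pi/2),
\]
and hence $\|Z-Z_0\|_*\le\kappa$. It follows that $L_t^\top Z_0L_t\succeq-(\kappa+m)I$ for all $t$. The best $t$ gives $H\succeq-\sigma^{-2}(\kappa+m)I$. Therefore
\[
 \nu(Z)\le\nu(Z_0)+2\kappa\le2r\sigma^{-2}(\kappa+m)+2\kappa\le\psi_r(Z).\qedhere
\]
\end{proof}

\begin{lemma}[A basis attaining the nuclear norm]
\label{lem:basis}
For $X,Y\in\R^{n\times r}$ there is an orthonormal basis $o_1,\dots,o_r$ with $\sum_j\|Xo_j\|\|Yo_j\|=\|XY^\top\|_*$.
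\end{lemma}
\begin{proof}
By continuity and compactness of the orthogonal group, we may assume that $P=X^\top X$ and $Q=Y^\top Y$ are invertible. The matrix $T=P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}$ is positive definite, with $TPT=Q$ and $\tr TP=\|XY^\top\|_*$. Take an orthonormal eigenbasis, $To_j=t_jo_j$. Then $\|Yo_j\|=t_j\|Xo_j\|$, and the sum equals $\tr TP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $G=G_0+\theta C$ with $G_0=W\odot(Z-A)$ and $C\in\partial\psi_r(Z)$, and let $d=\|D\|_F$. On the stated sublevel, $\|G_0\|_F^2\le2w_{\max}f(Z)\le\theta^2$. We have
\begin{align*}
 DY^\top-XD^\top&=(Z-Z^\top)-DD^\top\\
 &=(Z-XX^\top)+(Z-YY^\top).
\end{align*}
Pair $G_0$ with the first form and use $\langle G_0,Z-Z^\top\rangle=\frac12\|Z-Z^\top\|_W^2\ge0$. Pair $C$ with the second form and use the subgradient inequality. With Lemma~\ref{lem:dominate}, this gives
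\begin{equation}
\label{eq:pairing}
\begin{aligned}
 \langle D,e_X-e_Y\rangle&\ge(2\gamma-\theta)d^2+2\theta\psi_r(Z)\\
 &\ge2\gamma d^2-\theta\beta^2,
\end{aligned}
\end{equation}
where $\beta^2=d^2-2\nu(Z)=\|X\|_F^2+\|Y\|_F^2-2\|Z\|_*$.

Let $x_j=Xo_j$ and $y_j=Yo_j$ in the basis of Lemma~\ref{lem:basis}, so that $\beta^2=\sum_j(\|x_j\|-\|y_j\|)^2$. The terms containing $G$ cancel in
\begin{equation}
\label{eq:balance}
 \langle x_j,e_Xo_j\rangle-\langle y_j,e_Yo_j\rangle
 =\gamma(\|x_j\|^2-\|y_j\|^2).
\end{equation}
Thus $\gamma\,\big|\|x_j\|-\|y_j\|\big|\le\max(\|e_Xo_j\|,\|e_Yo_j\|)$, and summing squares gives $\gamma\beta\le\|e\|$. Now \eqref{eq:pairing} yields $2\gamma d^2\le\sqrt2\,d\|e\|+\theta\|e\|^2/\gamma^2$, which implies \eqref{eq:certificate}.

Consider a critical pair, with $\alpha=\alpha'=0$ in the unrestricted case. By convexity of $f+\psi$,
\begin{align*}
 0\ge\langle X,e_X\rangle+\langle Y,e_Y\rangle
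 &=2\langle G,Z\rangle+\gamma d^2\\
 &\ge2F(X,Y)-2F(0,0),
\end{align*}
so \eqref{eq:pairing} applies. Equation~\eqref{eq:balance} reads $(\gamma+\alpha)\|x_j\|^2=(\gamma+\alpha')\|y_j\|^2$. If $\alpha>\alpha'$, then $X$ is on the boundary of the ball and $\|Y\|_F>\|X\|_F$, which is impossible. By symmetry $\alpha=\alpha'$, and hence $\beta=0$. Then \eqref{eq:pairing} gives $-\alpha d^2\ge2\gamma d^2$, so $X=Y$. Finally, the subgradient inequality shows that $V\mapsto\langle C,VV^\top\rangle$ is maximal at $V=X$. Hence $(C+C^\top)X=0$, and $e_X+e_Y=2G_0X$ is the gradient of $f(XX^\top)$.
\end{proof}

\paragraph{Width one.}
For $r=1$ the scalar $H$ in Lemma~\ref{lem:dominate} equals $\tr Z$. One may then take $\psi_1=2[-\tr Z]_++2\|Z-Z^\top\|_1$. At this width the trace hinge needs only an additional term for asymmetry.

\section{Faces That Small Blocks Cannot Detect}
\label{sec:hidden}
The lower bounds use pairs
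\begin{equation}
\label{eq:flip}
 X=[U,p],\qquad Y=[U,-p],
\end{equation}
with $U\in\R^{n\times(r-1)}$ and $p\in\R^n$. Here $Z=UU^\top-pp^\top$ and $\|D\|_F=2\|p\|$. For a symmetric selection $G$,
\begin{equation}
\label{eq:flip-residual}
 e_X=[GU,\,2\gamma p-Gp],\quad e_Y=[GU,\,Gp-2\gamma p].
\end{equation}
Zero is a subgradient of $\psi$ wherever $\psi$ vanishes. The pair is therefore critical, for every nonnegative multiple of $\psi$, if
\begin{equation}
\label{eq:survive}
 Z\in K_\psi,\qquad \nabla f(Z)U=0,\qquad \nabla f(Z)p=2\gamma p .
\end{equation}

Let $K\subseteq\Sm^n$ be a convex cone containing $\Sm^n_+$. Call a subspace $R\subseteq\R^n$ \emph{hidden} from $K$ if its orthogonal projector is interior to $K$. Every PSD matrix with range $R$ is then interior, since it dominates a positive multiple of the projector. If $\range U$ is hidden from $K_\psi$, the first condition in \eqref{eq:survive} holds for all sufficiently short $p$.

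\begin{theorem}[Generic subspaces are hidden]
\label{thm:hidden}
Let $1\le s\le n$, and let $K\supseteq\Sm^n_+$ be a convex cone in $\Sm^n$ of order at most $s$.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item The hidden subspaces are open and dense among the subspaces of dimension $s$.
\item If $n=2s$, the graph $\{(a;Sa):a\in\R^s\}$ is hidden for an open dense set of $S\in\Sm^s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Openness is immediate. For density, let $\Gamma$ be the general linear group in part~1 and the symplectic group in part~2. Let $E_j$ be the span of the first $j$ coordinate vectors, $0\le j\le s$. As $g$ runs over $\Gamma$, the space $gE_s$ runs over all subspaces of dimension $s$ in part~1 and over all Lagrangian subspaces in part~2. The graphs of symmetric matrices form an open chart of the latter. It suffices to show that $gE_s$ is hidden for a dense set of $g$.

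\emph{Ranges of the blocks.} Represent $K$ as in \eqref{eq:lift}. For a subspace $R$, let $\mathcal F(R)$ be the set of feasible $(Z,y)$ with $Z\succeq0$ and $\range Z\subseteq R$. It is nonempty and convex. Put
\[
 \phi_i(R)=\bigcup_{(Z,y)\in\mathcal F(R)}\range\mathcal B_i(Z,y).
\]
The range of an average of PSD matrices is the sum of their ranges. Hence $\phi_i(R)$ is a subspace, and one point of $\mathcal F(R)$ attains it for all $i$ at once. It is also monotone in $R$.

The projector $\Pi_{ij}(g)$ onto $\phi_i(gE_j)$ is a semialgebraic function of $g$ by the Tarski--Seidenberg theorem. These finitely many functions are therefore smooth on a dense open subset of $\Gamma$~\cite{bcr}. Let $\mathcal N$ be a connected component of this subset. Each $\Pi_{ij}$ has constant rank on $\mathcal N$.

\emph{A repeated range is constant.} We claim that
\begin{equation}
\label{eq:inclusion}
 \phi_i(g'E_1)\subseteq\phi_i(gE_s)
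 \quad\text{for all $i$ and all $g,g'\in\mathcal N$}.
\end{equation}
This is clear if $\Pi_{is}$ has full rank. Otherwise the $s+1$ nested spaces $\phi_i(gE_0),\dots,\phi_i(gE_s)$ have dimension at most $s-1$. Two consecutive ones coincide, so $\Pi_{ij}=\Pi_{i,j+1}$ throughout $\mathcal N$ for some $j<s$.

The function $\Pi_{ij}(g)$ is unchanged when $g$ is multiplied on the right by an element that preserves $E_j$. The same holds for $\Pi_{i,j+1}$ and $E_{j+1}$. On $\mathcal N$ their common value is thus annihilated by the left-invariant vector fields of both stabilizers, and hence by all iterated brackets of these fields. The two stabilizer algebras generate the Lie algebra of $\Gamma$ (Appendix~\ref{app:lie}). So $\Pi_{i,j+1}$ is constant on $\mathcal N$, and
\[
 \phi_i(g'E_1)\subseteq\phi_i(g'E_{j+1})=\phi_i(gE_{j+1})\subseteq\phi_i(gE_s).
\]

\emph{Interior point.} Fix $g\in\mathcal N$ and $R=gE_s$. Choose $(Z_*,y_*)\in\mathcal F(R)$ attaining every $\phi_i(R)$. Both groups act transitively on nonzero vectors, so the first columns of the elements of $\mathcal N$ fill an open set. Choose a basis $v_1,\dots,v_n$ from that set. Since $K\supseteq\Sm^n_+$, there are feasible points $(v_lv_l^\top,y_l)$. Their average $(Q,y')$ has $Q\succ0$, and \eqref{eq:inclusion} gives
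\[
 \range\mathcal B_i(Q,y')\subseteq\range\mathcal B_i(Z_*,y_*)\quad\text{for all }i .
\]
The point $(1+\varepsilon)(Z_*,y_*)-\varepsilon(Q,y')$ is therefore feasible for small $\varepsilon>0$. Thus $(1+\varepsilon)Z_*$ is the sum of an element of $K$ and a positive definite matrix, so $Z_*$ is interior to $K$. The projector onto $R$ dominates a positive multiple of $Z_*$ and is interior as well.
\end{proof}

\paragraph{Sharpness.}
For $s<n$, the matrices whose principal submatrices of size $s+1$ are PSD form a cone of order at most $s+1$. No subspace of dimension $s$ is hidden from it. Taking $K=\Sm^{s+1}_+$ in part~1 recovers the order of the PSD cone found in~\cite{fawzi,averkov}.

\section{One Instance That Requires Order \texorpdfstring{$r$}{r}}
\label{sec:instance}
Take $n=2r$, let $J$ be the $r\times r$ all-ones matrix, and set
\begin{equation}
\label{eq:instance}
 W=\begin{pmatrix}0&J\\J&0\end{pmatrix},\qquad
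 A=\begin{pmatrix}I&I\\I&I\end{pmatrix}.
\end{equation}
The target is a PSD kernel with unit diagonal. It has the exact factor $(I;I)$, of width $r$ and norm $\sqrt{2r}$. Since $\lambda_{\min}(W\odot A)=-1$, the opposite-factor threshold is $\gamma=1/2$.

Above this threshold no hinge is needed on the sublevel $F\le1$. There $\lambda_{\max}(\sym\nabla f(Z))\le\sqrt{f(Z)}\le1$, so \cite[Theorem~1]{hu} gives $\|D\|_F\le\|e_X-e_Y\|_F/(2\gamma-1)$. Below the threshold, Theorem~\ref{thm:upper} restores a bound of this kind with a hinge of order $r$. The next result shows that a smaller order restores it at no such penalty.

\begin{theorem}[Failure of every hinge of smaller order]
\label{thm:instance}
Consider \eqref{eq:instance} with $r\ge2$ and $0<\gamma<1/2$. Let $\psi$ be any hinge of order $k<r$.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item There are $\delta>0$ and a sequence of pairs and selections with $F<1$, $\|e\|\to0$ and $\|X-Y\|_F\ge\delta$.
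\item In every ball of radius at least $\sqrt{2r}$ there is a critical pair with $F<1$ and $X\ne Y$.
\item If $2k<r$, there is an unrestricted critical pair with $\|X-Y\|_F^2=8(1-2\gamma)$.
\end{enumerate}
Parts 1 and 2 remain true if $f$ is replaced by any transpose-symmetric $\widetilde f$ that is bounded below, has a Lipschitz gradient, and equals $f$ on PSD matrices of rank at most $r$.
\end{theorem}
\begin{proof}
Put $s=r-1$ and $K=K_\psi$. The cones
\[
 K_1=\{S:S\oplus0\in K\},\qquad K_2=\{S:0\oplus S\in K\}
\]
in $\Sm^r$ contain $\Sm^r_+$ and have order at most $k$. If $\Pi_1$ is interior to $K_1$ and $\Pi_2$ is interior to $K_2$, then $(\Pi_1\oplus\Pi_2)-\varepsilon I\in K$ for small $\varepsilon>0$. So $\Pi_1\oplus\Pi_2$ is interior to $K$.

\emph{A hidden fit of width $r-1$.} By Theorem~\ref{thm:hidden}(1), some hyperplane $q^\perp\subset\R^r$, with $\|q\|=1$, is hidden from both $K_1$ and $K_2$. Let $P\in\R^{r\times s}$ be an orthonormal basis of it and $\Pi=PP^\top$. Then $\Pi\oplus\Pi$ is interior to $K$. Apply Theorem~\ref{thm:hidden}(2) to the cone
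\[
 \{M\in\Sm^{2s}:(P\oplus P)M(P\oplus P)^\top\in K\}.
\]
It gives $T\succ0$, arbitrarily close to $I$, such that the graph of $T^{-2}$ is hidden from this cone. That graph is the range of $(T;T^{-1})$. With
\[
 U_0=(PT;\,PT^{-1}),
\]
we obtain $U_0U_0^\top-\varepsilon(\Pi\oplus\Pi)\in K$ for some $\varepsilon>0$. Hence $U_0U_0^\top$ is interior to $K$. We take $T$ so close to $I$ that $\|U_0\|_F^2<2r$.

\emph{The objective on pairs \eqref{eq:flip}.} Let $L$ be the Lipschitz constant of $\nabla\widetilde f$. On these pairs the objective is
\[
 H(U,p)=(\widetilde f+\psi)(UU^\top-pp^\top)+2\gamma\|p\|^2 .
\]
The gradients of $\widetilde f$ and $f$ at $UU^\top$ are symmetric, and the two functions agree on every ray $UU^\top+tvv^\top$, $t\ge0$. So these gradients are equal. At $U_0U_0^\top$ the loss is $1$ and both off-diagonal blocks of the gradient are $-qq^\top$. The hinge vanishes at all nearby symmetric matrices. Consequently, for small $t>0$,
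\begin{equation}
\label{eq:descent}
 H\big(U_0,\sqrt t\,(q;-q)\big)=1-(2-4\gamma)t+O(t^2)<1 .
\end{equation}

For any $U=(U_1;U_2)$, the matrix $U_1U_2^\top$ is singular. Hence $f_0=f(UU^\top)=\|U_1U_2^\top-I\|_F^2\ge1$, and $\|\nabla f(UU^\top)\|_2\le\sqrt{f_0}\le f_0$. For $\|p\|\le1$ it follows that
\begin{equation}
\label{eq:floor}
\begin{aligned}
 H(U,p)&\ge f_0(1-\|p\|^2)-\tfrac L2\|p\|^4\\
 &\ge1-(1+L/2)\|p\|^2 .
\end{aligned}
\end{equation}

At a symmetric $Z$, the symmetric part of a subgradient of $\psi$ is again a subgradient. The directional derivative of $H$ at $(U,p)$ is therefore the support function of the compact convex set
\[
 \mathcal D(U,p)=\{2\,[GU,\,2\gamma p-Gp]\},
\]
where $G$ runs over the symmetric elements of $\nabla\widetilde f(Z)+\partial\psi(Z)$.

\emph{Part 1.} The function $H$ is continuous and bounded below, and $h_*=\inf H<1$ by \eqref{eq:descent}. For $0<\varepsilon\le(1-h_*)/2$, Ekeland's variational principle~\cite{ekeland} gives a point with $H\le h_*+\varepsilon$ at which every derivative in a unit direction is at least $-\varepsilon$. The element of $\mathcal D$ nearest the origin then has norm at most $\varepsilon$. By \eqref{eq:flip-residual}, the corresponding selection has $\|e\|\le\varepsilon$. By \eqref{eq:floor},
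\[
 \|p\|^2\ge\min\{1,\,(1-h_*)/(2+L)\}.
\]
Let $\varepsilon\to0$.

\emph{Part 2.} Minimize $H$ subject to $[U,p]$ lying in the ball. The minimum is attained. It is below $1$ by \eqref{eq:descent}, so $p\ne0$ by \eqref{eq:floor}. First-order optimality and separation give $-2\alpha[U,p]\in\mathcal D(U,p)$ for some $\alpha\ge0$, with $\alpha=0$ at an interior point. By \eqref{eq:flip-residual}, $e_X=-\alpha X$ and $e_Y=-\alpha Y$.

\emph{Part 3.} Partition an orthogonal matrix as $[P_1,P_2,q]$, where $P_1$ has $k$ columns and $P_2$ has $r-1-k\ge k$. By Theorem~\ref{thm:hidden}(1), for each $i\in\{1,2\}$ the range of $P_i$ is hidden from $K_i$ for an open dense set of orthogonal matrices. Choose one in both sets, and put $\Pi_i=P_iP_i^\top$ and
\[
 U=\begin{pmatrix}tP_1&t^{-1}P_2\\t^{-1}P_1&tP_2\end{pmatrix},\qquad
 p=\sqrt{1-2\gamma}\begin{pmatrix}q\\-q\end{pmatrix}.
\]
For every $t>0$, both off-diagonal blocks of $\nabla f(Z)$ equal $-2\gamma qq^\top$. The two equations in \eqref{eq:survive} follow. As $t\to\infty$, the matrix $t^{-2}Z$ tends to the interior point $\Pi_1\oplus\Pi_2$ of $K$. So $Z\in K$ for large $t$, and $\|D\|_F^2=4\|p\|^2=8(1-2\gamma)$.
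\end{proof}

\section{Observation Masks That Require Order \texorpdfstring{$r$}{r}}
\label{sec:masks}
We now prescribe the weights and allow the target to vary. The factors are unrestricted. As with the trace hinge, the shape of the correction is fixed in advance and its coefficient may depend on the data. Call a symmetric matrix \emph{supported} if it vanishes wherever $W$ does.

\begin{assumption}
\label{ass:rigid}
The diagonal weights are positive. The set of $U\in\R^{n\times(r-1)}$ whose range is the kernel of some supported matrix has nonempty interior.
\end{assumption}

\begin{theorem}[The worst-case penalty survives]
\label{thm:mask}
Let $2\le r\le n$ and let $W$ satisfy Assumption~\ref{ass:rigid}. Let $W'$ be a principal submatrix obtained by deleting any $r-1$ indices, and suppose
\[
 0<2\gamma<-\lambda_{\min}(W').
\]
For every hinge $\psi$ of order below $r$, there are a target $A\succ0$ with all $A_{ii}<1$ and a pair $X\ne Y$ that is critical with the correction $\theta\psi$ for every $\theta\ge0$.
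\end{theorem}

The construction places the $r-1$ common columns near the deleted indices and the opposite column near the others. The common columns must also be generic. The next lemma, proved in Appendix~\ref{app:stress}, shows that these demands are compatible. Number the deleted indices $1,\dots,s$, where $s=r-1$.

\begin{lemma}[Supported matrices with generic kernels]
\label{lem:stress}
Under Assumption~\ref{ass:rigid}, let $\pi$ be a nonzero polynomial on $\R^{(n-s)\times s}$. Let $M_0\in\Sm^{n-s}$ be invertible, with $0\oplus M_0$ supported. There are supported matrices $G_m\to0\oplus M_0$ and matrices $V_m\to0$ such that $G_m(I;V_m)=0$ and $\pi(V_m)\ne0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
The set of $V$ for which $\range(I;V)$ is not hidden from $K_\psi$ is semialgebraic. By Theorem~\ref{thm:hidden}(1) it has empty interior, so a nonzero polynomial $\pi$ vanishes on it.

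Put $A_\eta=(1-\eta)\mathbf1\mathbf1^\top+\eta I$, of size $n-s$. The determinant of $W'\odot A_\eta$ is a polynomial in $\eta$ that is nonzero at $\eta=1$. For small $\eta>0$, the matrix $W'\odot A_\eta$ is thus invertible and has an eigenvalue below $-2\gamma$. Choose $c\in(0,1)$ so that $A'=cA_\eta\succ0$ and $M_0=-W'\odot A'$ satisfy $\lambda_{\max}(M_0)=2\gamma$.

Take $G_m,V_m$ from Lemma~\ref{lem:stress}. After multiplying $G_m$ by factors tending to one, its largest eigenvalue is exactly $2\gamma$. Let $U_m=\frac12(I;V_m)$, whose range is hidden. Choose an eigenvector $p_m\ne0$ for $2\gamma$ so short that $\|p_m\|\le1/m$ and
\[
 Z_m=U_mU_m^\top-p_mp_m^\top\in K_\psi .
\]
With $A_\infty=\frac14I\oplus A'$, define
\[
 (A_m)_{ij}=\begin{cases}
 (Z_m)_{ij}-(G_m)_{ij}/w_{ij},&w_{ij}>0,\\
 (A_\infty)_{ij},&w_{ij}=0 .
 \end{cases}
\]
For this target $\nabla f(Z_m)=G_m$, so \eqref{eq:survive} holds. Since $Z_m\to\frac14I\oplus0$, we have $A_m\to A_\infty$. For large $m$ the target is positive definite with diagonal entries below one.
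\end{proof}

Say that a hinge \emph{repairs} $W$ at width $r$ if, for every $A\succeq0$ and $\gamma>0$, some nonnegative multiple of it makes all critical factors agree.

\begin{corollary}[No intermediate order]
\label{cor:dichotomy}
Let $r\ge2$ and $n\ge r+2$. Let $W$ be a binary mask with connected observation graph that satisfies Assumption~\ref{ass:rigid}. If all entries are observed, no hinge is needed. Otherwise the least order of a hinge that repairs $W$ at width $r$ is exactly $r$.
\end{corollary}
\begin{proof}
The first case is contained in~\cite[Theorem~6]{hu}. A connected incomplete graph has an induced path on three vertices. Delete $r-1$ other vertices. By interlacing, $\lambda_{\min}(W')\le1-\sqrt2<0$. Apply Theorems~\ref{thm:mask} and~\ref{thm:upper}.
\end{proof}

\paragraph{Masks that satisfy the assumption.}
Suppose the diagonal is observed. If $G$ is supported with kernel $\range U$ and $\Lambda$ is diagonal and invertible, then $\Lambda^{-1}G\Lambda^{-1}$ is supported with kernel $\range\Lambda U$. For $r=2$ the Laplacian thus shows that every connected graph qualifies. For $r\ge3$ put $d=r-2$. If a graph on at least $d+2$ vertices is generically globally rigid in $\R^d$, then each generic $x\in\R^{n\times d}$ admits a supported matrix with kernel $\range[\mathbf1,x]$~\cite{ght}. By row scaling, the semialgebraic set in Assumption~\ref{ass:rigid} then has full measure, and so it has interior points. Every $d(d+1)$-connected graph is generically globally rigid in $\R^d$~\cite{villanyi}. Corollary~\ref{cor:dichotomy} therefore covers all $(r-1)(r-2)$-connected graphs on at least $r+2$ vertices.

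\paragraph{Comparison with the opposite-factor threshold.}
Let $W$ be binary with $\mu=-\lambda_{\min}(W)>0$. Without a hinge, some PSD target with diagonal at most one has opposite critical factors exactly when $2\gamma<\mu$~\cite[Section~6.1]{hu}. Let $v$ be a unit eigenvector for $-\mu$, and let $x$ retain its $s$ entries of smallest magnitude. Then $\|x\|^2\le s/n$ and
\begin{align*}
 (v-x)^\top W(v-x)&=-\mu+2\mu\|x\|^2+x^\top Wx\\
 &\le-\mu+(2\mu+s)s/n .
\end{align*}
Deleting these $s$ indices shows that Theorem~\ref{thm:mask} applies whenever
\[
 0<2\gamma<(1-2r/n)\,\mu-r^2/n .
\]
For $n\gg r^2$, unequal critical pairs thus persist on almost the whole range of penalties for which the trace hinge was introduced.

\section{Discussion}
\label{sec:discussion}
The two lower bounds order their quantifiers differently. Theorem~\ref{thm:mask} fixes the hinge up to its coefficient and then produces an unrestricted critical pair. Theorem~\ref{thm:instance} fixes the instance first. It is sharp for residual certificates and for critical pairs in a ball. For unrestricted critical pairs it reaches only orders below $r/2$. We do not know whether a tailored hinge of order between $r/2$ and $r-1$ can push all unequal critical pairs of \eqref{eq:instance} to infinity.

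The results concern exact agreement, and this restriction is necessary. We have $\nu(Z)=\max_{\|O\|_2\le1}\langle O-I,Z\rangle$. Restrict the maximum to a finite $\varepsilon$-net that contains $I$ and is closed under transposition. This gives a polyhedral hinge bounded below by $\nu(Z)-\varepsilon\|Z\|_*$. The first line of \eqref{eq:pairing} then yields $\|X-Y\|_F^2\le\theta\varepsilon\|X\|_F^2/\gamma$ at critical pairs. Enough linear inequalities can therefore make the relative disagreement small, although they cannot always make it zero.

We have not determined the least order for masks that violate Assumption~\ref{ass:rigid}, such as trees at large width. Nonsmooth extensions that are not the sum of a smooth extension and a hinge are also outside our model. Finally, Theorem~\ref{thm:upper} is a statement about joint residuals. Its block problems are convex, but alternating updates can stall at a nonsmooth coupling~\cite{hu}, and we claim no convergence or speed advantage.

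\section{Conclusion}
A hinge can make every positive agreement penalty exact for weighted low-rank PSD fitting, and in the worst case it needs semidefinite blocks as large as the factor width. The trace hinge, with a term for asymmetry, is sufficient at width one. At width $r$, a generic set of $r-1$ common columns conceals an opposite column from any finite system of smaller blocks. On the incomplete rigid masks of Corollary~\ref{cor:dichotomy}, neither more such blocks nor a larger coefficient restores exactness.

\appendices

\section{Generation of the Two Lie Algebras}
\label{app:lie}
Let $\mathfrak p_j$ be the subalgebra that preserves $E_j$. We verify that $\mathfrak p_j$ and $\mathfrak p_{j+1}$ generate the Lie algebra of $\Gamma$ for $0\le j<s$. Write $\epsilon_{ab}$ for the matrix units.

For the general linear group, $\epsilon_{ab}\in\mathfrak p_j$ unless $a>j\ge b$. The only units in neither subalgebra have $a>j+1$ and $b\le j$. Each of these equals $[\epsilon_{a,j+1},\epsilon_{j+1,b}]$, the bracket of an element of $\mathfrak p_j$ with an element of $\mathfrak p_{j+1}$.

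The symplectic algebra consists of the matrices
\[
 \begin{pmatrix}M&B\\C&-M^\top\end{pmatrix},\qquad M\in\R^{s\times s},\quad B,C\in\Sm^s .
\]
Such a matrix lies in $\mathfrak p_j$ exactly when $M$ preserves the span of the first $j$ coordinate vectors and the first $j$ columns of $C$ vanish. The generated algebra contains every $B$. It contains every $M$ by the general linear case in dimension $s$. It contains $C=\epsilon_{ss}$ because $j<s$. A bracket with $M$ sends $C$ to $CM+M^\top C$, up to sign. For $a<s$, the choice $M=\epsilon_{sa}$ sends $\epsilon_{ss}$ to $\epsilon_{sa}+\epsilon_{as}$. The choice $M=\epsilon_{sb}$ sends this in turn to $\epsilon_{ab}+\epsilon_{ba}$. Thus every symmetric $C$ is generated.

\section{Proof of Lemma~\ref{lem:stress}}
\label{app:stress}
For $j\le s$, let $N_j$ be the set of indices $i>s$ with $w_{ij}>0$, and let $I_j$ be the set of $l<j$ with $w_{lj}=0$. Index the coordinates of $\R^{n-s}$ by $s+1,\dots,n$.

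\emph{A rational family.} The parameters are a matrix $M\in\Sm^{n-s}$ with $0\oplus M$ supported, and vectors $c_j\in\R^{N_j}$ for $j\le s$. They form a vector space. For $j=1,\dots,s$ in turn, project $c_j$ in $\R^{N_j}$ onto the orthogonal complement of the restrictions $(v_l)_{N_j}$, $l\in I_j$. Extend the result by zeros to $b_j\in\R^{n-s}$, and put $v_j=-M^{-1}b_j$.

Call the parameters \emph{regular} if $M$ is invertible and these restrictions are linearly independent at every step. Let $B$ and $V$ have columns $b_j$ and $v_j$, and set
\[
 G=\begin{pmatrix}B^\top M^{-1}B&B^\top\\B&M\end{pmatrix}.
\]
Then $G(I;V)=0$. For $l\in I_j$ we have $G_{jl}=-b_j^\top v_l=0$. The diagonal weights are positive, so $G$ is supported.

\emph{One regular point with $\pi(V)\ne0$.} By Assumption~\ref{ass:rigid}, there is a nonempty open set of $V$ for which $\range(I;V)$ is the kernel of a supported matrix. Choose such a $V$ with $\pi(V)\ne0$ and all minors nonzero, and let $G$ be the supported matrix. Write $M$ for its lower right block. The equation $G(I;V)=0$ gives
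\[
 G=[-V,\,I]^\top M\,[-V,\,I].
\]
Since $G$ has rank $n-s$, the matrix $M$ is invertible. The column $b_j=-Mv_j$ of the lower left block is thus nonzero. As $G$ is supported, $b_j$ vanishes outside $N_j$ and is orthogonal to $v_l$ for $l\in I_j$. So the rows of the submatrix $V_{N_j,I_j}$ are dependent. All its minors are nonzero, which forces $|I_j|<|N_j|$ and makes its columns independent. The parameters $M$ and $c_j=(b_j)_{N_j}$ are therefore regular, and they reproduce $V$.

\emph{Approximation.} By induction on $j$, the entries of $v_j$ and the Gram determinants used in the projections are rational functions of the parameters. At the point just found, these determinants, $\det M$ and $\pi(V)$ are all defined and nonzero. The regular parameters with $\pi(V)\ne0$ are therefore dense. Choose a sequence of them with $M\to M_0$ and $c_j\to0$. Since $\|b_j\|\le\|c_j\|$ and $M_0$ is invertible, $B\to0$, $V\to0$ and $G\to0\oplus M_0$. \hfill$\square$

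\begin{thebibliography}{99}
\bibitem{hu} E.~Hu, ``Spectral thresholds and observation masks for factor agreement in low-rank PSD learning,'' arXiv:1811.01198, revised version.
\bibitem{zhu} Z.~Zhu, X.~Li, K.~Liu, and Q.~Li, ``Dropping symmetry for fast symmetric nonnegative matrix factorization,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{li} X.~Li, Z.~Zhu, Q.~Li, and K.~Liu, ``A provable splitting approach for symmetric nonnegative matrix factorization,'' \emph{IEEE Trans. Knowl. Data Eng.}, 2023, arXiv:2301.10499.
\bibitem{yang} L.~Yang, H.~Wan, M.~Zhang, and L.~Liang, ``Fast and effective computation of generalized symmetric matrix factorization,'' arXiv:2603.19147, 2026.
\bibitem{fawzi} H.~Fawzi, ``On representing the positive semidefinite cone using the second-order cone,'' \emph{Math. Program.}, vol.~175, 2019.
\bibitem{averkov} G.~Averkov, ``Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~3, 2019.
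\bibitem{saunderson} J.~Saunderson, ``Limitations on the expressive power of convex cones without long chains of faces,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
\bibitem{scheiderer} C.~Scheiderer, ``Spectrahedral shadows,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~2, 2018.
\bibitem{song} D.~Song and P.~A. Parrilo, ``On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones,'' \emph{Math. Program.}, vol.~198, 2023.
\bibitem{singer} A.~Singer and M.~Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, 2010.
\bibitem{connelly} R.~Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol.~33, 2005.
\bibitem{ght} S.~J. Gortler, A.~D. Healy, and D.~P. Thurston, ``Characterizing generic global rigidity,'' \emph{Amer. J. Math.}, vol.~132, 2010.
\bibitem{lss} L.~Lov\'asz, M.~Saks, and A.~Schrijver, ``Orthogonal representations and connectivity of graphs,'' \emph{Linear Algebra Appl.}, vol.~114/115, 1989.
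\bibitem{cgt} R.~Connelly, S.~J. Gortler, and L.~Theran, ``Generically globally rigid graphs have generic universally rigid frameworks,'' \emph{Combinatorica}, vol.~40, 2020.
\bibitem{gk} V.~Guruswami and S.~Kopparty, ``Explicit subspace designs,'' \emph{Combinatorica}, vol.~36, 2016.
\bibitem{fg} M.~A. Forbes and V.~Guruswami, ``Dimension expanders via rank condensers,'' in \emph{Proc. APPROX/RANDOM}, 2015.
\bibitem{fc} C.~A. Fuchs and C.~M. Caves, ``Mathematical techniques for quantum communication theory,'' \emph{Open Syst. Inf. Dyn.}, vol.~3, 1995.
\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{ekeland} I.~Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol.~47, 1974.
\bibitem{villanyi} S.~Vill\'anyi, ``Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$,'' \emph{J. Combin. Theory Ser. B}, 2025.
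\end{thebibliography}
\end{document}
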